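# FAC AND AFAC ON ARBITRARY REFINEMENT REGIONS: OPTIMALITY FOR LOG-LOG CONTINUOUS COEFFICIENTS AND FAILURE FOR MEASURABLE ONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fast adaptive composite grid method (FAC) and its asynchronous version (AFAC), with exact subproblem solvers, for linear elements on $k$ levels of partial refinement. An identity expresses the AFAC operator through the FAC error operator. We use it to prove that both methods are optimal for every nested sequence of mesh-aligned refinement regions, provided the coefficient has modulus of continuity $O(1/\log\log(1/t))$ on each coarse element. On a square, this fails for the modulus $(\log\log(1/t))^{-s}$ when $s<1/2$. For every contrast $\Lambda>1$ we also construct a measurable coefficient and regions for which the AFAC condition number and $1/(1-\rho)$ grow like a power of $k$, where $\rho$ is the energy contraction number of FAC. For $\Lambda\ge22$ the regions can be concentric squares. On a square, the worst growth exponent of $1/(1-\rho)$ lies between $1-C/\sqrt\Lambda$ and $1-c/\sqrt\Lambda$.

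*Subject classification:* 65F10, 65N30, 65N55.

*Key words and phrases:* iterative refinement methods, FAC, AFAC, Schwarz methods, rough coefficients, Schatten norms, homogenization.

## 1. Introduction

Let $\Omega\subset R^n$ be a bounded Lipschitz polyhedron. We are concerned with iterative methods for composite mesh approximations of the problem of finding $u\in H_0^1(\Omega)$ such that

$$a(u,v)\equiv\int_\Omega A\nabla u\cdot\nabla v\,dx=f(v),\qquad\forall v\in H_0^1(\Omega).\tag{1}$$

The matrix $A(x)$ is symmetric and measurable. We say that it has contrast $\Lambda$ if a positive multiple of it satisfies $I\le A\le\Lambda I$. The methods below are unchanged when $A$ is multiplied by a constant, and we use this normalization except in Section 5. We write $\|\cdot\|_0$, $|\cdot|_1$ and $\|\cdot\|_a$ for the $L^2$ norm, the $H^1$ seminorm and the energy norm.

Let $\Upsilon^1,\Upsilon^2,\dots$ be nested, conforming, uniformly shape regular triangulations of $\Omega$. The elements of $\Upsilon^l$ have diameters uniformly comparable to $h_l=h_1q^{l-1}$, where $0<q<1$. Let $\tilde V_l\subset H_0^1(\Omega)$ be the corresponding space of continuous piecewise linear functions. The refinement regions are sets

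$$\Omega=\Omega_1\supset\Omega_2\supset\cdots\supset\Omega_k,$$

where, for $l\ge2$, $\Omega_l$ is the interior of a union of closed elements of $\Upsilon^{l-1}$. *Nothing else is assumed about them.* Put

$$V_l=\{v\in\tilde V_l: v=0\text{ off }\Omega_l\},\qquad V^h=V_1+\cdots+V_k.$$

We assume $V^h\ne\{0\}$ and seek the Galerkin solution $u_h\in V^h$ of (1). Unless stated otherwise, $C$ and $c$ are positive constants depending only on $\Omega$, $q$, and the shape regularity and quasi-uniformity of the triangulations.

The FAC method of McCormick and Thomas [17] and the AFAC method of Hart and McCormick [13] compute $u_h$ by solving problems on the individual regions, each with a single mesh size. FAC visits the regions in turn, while AFAC treats them simultaneously. The basic question about either method is whether it is optimal, that is, whether its rate is independent of $k$ and of the mesh sizes.

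Mandel and McCormick [16] related the two rates for two levels and analyzed a multilevel model problem. Multilevel bounds were proved by Widlund [18], Dryja and Widlund [8] and Cheng [6], and for an inexact variant by Lee, McCormick, Philip and Quinlan [15]. Cheng [5] used the AFAC decomposition to prove the optimality of multilevel Schwarz methods with partial refinement. His argument requires uniformly Lipschitz layers between consecutive regions, and it uses a regularity estimate for $W^{1,\infty}$ coefficients. To our knowledge, every level-independent bound for AFAC restricts the regions, through an extension theorem, a regularity estimate or a special geometry.

We show that the restrictions on the regions can be removed altogether, and that a very weak condition on the coefficient then decides the matter.

- If $A$ has modulus of continuity $O(1/\log\log(1/t))$ on each coarse element, then FAC and AFAC are optimal for all choices of regions. For smooth coefficients, the FAC half of this follows from the arguments of Bramble and Pasciak [3]. The AFAC half appears to be new even for the Laplacian.
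- For measurable coefficients in two dimensions, neither method is optimal. The loss is a power of $k$. It occurs at every contrast $\Lambda>1$ for suitable regions, and on concentric squares when $\Lambda\ge22$. In these examples FAC has a better energy contraction number, for large $k$, if the exact solves on the refined levels are replaced by single Jacobi steps.
- For all coefficients and regions, the FAC contraction number satisfies $1/(1-\rho)\le C(\Lambda)k^{1-c/\sqrt\Lambda}$. This improves the order $k$ given by the regularity-free theory of [4], and the examples show that the order $1/\sqrt\Lambda$ in the exponent is correct.

Section 2 describes the methods and proves the identity relating them. Section 3 collects multilevel estimates that hold on arbitrary regions. Section 4 contains the upper bounds, and Section 5 the counterexamples.

## 2. Description of FAC and AFAC and an identity relating them

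For $2\le l\le k$ let $V_l^c=V_l\cap\tilde V_{l-1}$, and put $V_1^c=V_{k+1}^c=\{0\}$. Then $V_l^c\subset V_{l-1}$. Let $P_l$ and $P_l^c$ be the $a$-orthogonal projections of $V^h$ onto $V_l$ and $V_l^c$.

**Algorithm 1 (FAC).** *For $l=1,\dots,k$, replace the current approximation $\tilde u$ by $\tilde u+P_l(u_h-\tilde u)$.*

We define its error operator, its contraction number and an associated quantity by

$$E=(I-P_k)\cdots(I-P_1),\qquad\rho=\|E\|_a,\qquad K=\frac{1+\rho}{1-\rho}.$$

The symmetrized iteration, a sweep followed by the reverse sweep, has spectral radius $\rho^2$.

**Algorithm 2 (AFAC).** *Compute $g_h=Tu_h$ from the data and solve $Tu_h=g_h$ by conjugate gradients in the inner product $a(\cdot,\cdot)$, where*

$$T=\sum_{l=1}^k(P_l-P_l^c)=\sum_{l=1}^k(P_l-P_{l+1}^c).\tag{2}$$

Let $W_l$ and $Y_l$ be the $a$-orthogonal complements in $V_l$ of $V_l^c$ and $V_{l+1}^c$, respectively. By (2), $T$ is the sum of the projections onto the $W_l$, and also the sum of those onto the $Y_l$; cf. [8].

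**Theorem 1.** *For every coefficient and all regions, $\rho<1$, $T$ is invertible, and*

$$I-E^*E=(I-E)^*\,T^{-1}(I-E),\tag{3}$$

*where adjoints refer to $a(\cdot,\cdot)$. Moreover,*

$$K^{-1}\le\lambda_{\min}(T)\le1\le\lambda_{\max}(T)\le K.\tag{4}$$

Thus a bound for FAC gives the bound $\kappa(T)\le K^2$ for the condition number of AFAC. In the other direction, a large eigenvalue of $T$ makes both $K$ and $\kappa(T)$ large. The proof uses a standard fact.

**Lemma 1.** *Let $P$ be the sum of the orthogonal projections onto subspaces $X_i$ of a finite-dimensional Hilbert space. Then $\lambda_{\max}(P)$ is the least $\lambda$ such that $\|\sum x_i\|^2\le\lambda\sum\|x_i\|^2$ for all $x_i\in X_i$. If the space is the direct sum of the $X_i$ and $z=\sum x_i$, then $(P^{-1}z,z)=\sum\|x_i\|^2$.*

*Proof.* We have $P=SS^*$, where $S$ maps $(x_i)$ to $\sum x_i$. In the second case $S$ is bijective. ∎

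*Proof of Theorem 1.* Let $U=V_1+\cdots+V_{l-1}$. Since $V_l^c\subset U\subset\tilde V_{l-1}$, we have $U+V_l=U+W_l$ and $U\cap W_l\subset V_l^c\cap W_l=\{0\}$. Hence $V^h$ is the direct sum of the $W_l$. In particular, $T$ is invertible and its trace is $\dim V^h$. This gives the two middle inequalities in (4).

For $u\in V^h$, put

$$e_0=u,\qquad d_l=P_le_{l-1},\qquad e_l=e_{l-1}-d_l.\tag{5}$$

For $l\ge2$, the function $e_{l-1}$ is orthogonal to $V_{l-1}$, and hence to $V_l^c$. Therefore $d_l\in W_l$ for all $l$. Also

$$(I-E)u=\sum_ld_l,\qquad\|u\|_a^2-\|Eu\|_a^2=\sum_l\|d_l\|_a^2,$$

so (3) follows from Lemma 1.

If $\|Eu\|_a=\|u\|_a$, all $d_l$ vanish. Then $u$ is orthogonal to every $V_l$, and $u=0$. Thus $\rho<1$, and every $z\ne0$ has the form $(I-E)u$. By (3) and the triangle inequality,

$$\frac{\|u\|_a-\|Eu\|_a}{\|u\|_a+\|Eu\|_a}\le\frac{a(T^{-1}z,z)}{a(z,z)}\le\frac{\|u\|_a+\|Eu\|_a}{\|u\|_a-\|Eu\|_a}.$$

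This proves the rest of (4). ∎

If $\Omega_{l+1}=\Omega_l$, then $P_{l+1}^c=P_l$, and the solve on level $l$ drops out of both $T$ and $E$. Hierarchies that skip levels, and so have arbitrarily large refinement ratios, are therefore included in our setting.

## 3. Some multilevel estimates on arbitrary regions

Let $Q_l$ be the $L^2$ projection onto $\tilde V_l$. We use the basic inequality of multilevel theory for uniform refinement,

$$\sum_{l\ge1}h_l^{-2}\|u-Q_lu\|_0^2\le C|u|_1^2,\qquad\forall u\in H_0^1(\Omega);\tag{6}$$

see [2], [19]. It remains true, with the same constant, if the first few triangulations are discarded. The same therefore holds for all results of this section.

The next two lemmas are known; see [3] and [19], and compare the operators $R_l$ in [5]. We include the proofs to show that the shapes of the regions do not enter.

**Lemma 2.** *Every $u\in V^h$ can be written as $u=\sum_lv_l$, with $v_l\in V_l$ and $\sum_{l\ge2}h_l^{-2}\|v_l\|_0^2\le C|u|_1^2$.*

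*Proof.* For $l<k$, let $R_lu\in\tilde V_l$ agree with $Q_lu$ at the nodes in $\Omega_{l+1}$, and with $u$ at all other nodes. Put $R_ku=u$. On each element $\tau\in\Upsilon^l$ outside $\Omega_{l+1}$, the function $u$ is linear, so $R_lu=u$ there.

A node $x$ at which $R_lu-Q_lu$ is nonzero is a vertex of such an element $\tau$, and

$$h_l^n|(u-Q_lu)(x)|^2\le C\|u-Q_lu\|_{L^2(\tau)}^2.$$

Summing over these nodes gives $\|u-R_lu\|_0\le C\|u-Q_lu\|_0$. Take $v_1=R_1u$ and $v_l=R_lu-R_{l-1}u$. Then $v_l$ vanishes off $\Omega_l$, and (6) gives the estimate. ∎

For $w_m\in W_m$, $v_l\in\tilde V_l$ and $J\subset\{2,\dots,k\}$, we write

$$[w]_J^2=\sum_{m\in J}\|w_m\|_a^2,\qquad\langle v\rangle_J^2=\sum_{l\in J}h_l^{-2}\|v_l\|_0^2.$$

We omit the subscript when $J=\{2,\dots,k\}$.

**Lemma 3.** *Let $m\le l$, $w\in\tilde V_m$ and $v\in\tilde V_l$. If the matrix field $B$ is constant on each element of $\Upsilon^m$, then*

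$$\Big|\int_\Omega B\nabla w\cdot\nabla v\Big|\le C\|B\|_\infty\,q^{(l-m)/2}\,|w|_1\,h_l^{-1}\|v\|_0.\tag{7}$$

*Consequently,*

$$\Big|\sum_{l\in J}v_l\Big|_1\le C\langle v\rangle_J.\tag{8}$$

*Proof.* On $\tau\in\Upsilon^m$, the vector $B\nabla w$ is constant, and its length is at most $C\|B\|_\infty h_m^{-n/2}|w|_{H^1(\tau)}$. Moreover,

$$\Big|\int_\tau\nabla v\Big|\le\int_{\partial\tau}|v|\le Ch_m^{(n-1)/2}h_l^{-1/2}\|v\|_{L^2(\tau)}.$$

Summing over $\tau$ gives (7). To obtain (8), expand the square and use (7) with $B=I$, together with the inverse inequality. ∎

**Lemma 4.** *Suppose that*

$$\sum_{2\le m\le l\le k}a(w_m,v_l)\le\Gamma\,[w]\langle v\rangle,\qquad\forall w_m\in W_m,\ v_l\in\tilde V_l.\tag{9}$$

*Then $K\le C(1+\Gamma)^2$. In particular, if $A$ is constant on each element of the coarsest triangulation, then $\lambda_{\max}(T)\le K\le C\Lambda^2$.*

*Proof.* Decompose $u$ as in Lemma 2, and define $d_l$ and $e_l$ by (5). Since $a(e_l,v_l)=0$ and $u-e_l=\sum_{m\le l}d_m$,

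$$\|u\|_a^2=a(d_1,u)+\sum_{2\le m\le l}a(d_m,v_l)\le(1+C\Gamma)\big(\|u\|_a^2-\|Eu\|_a^2\big)^{1/2}\|u\|_a.$$

Thus $K\le4/(1-\rho^2)\le4(1+C\Gamma)^2$. For a piecewise constant coefficient, (7) gives $\Gamma\le C\Lambda$, and we apply (4). ∎

Let $\lambda_J$ be the least constant such that $\|\sum_{m\in J}w_m\|_a^2\le\lambda_J[w]_J^2$ for all $w_m\in W_m$. The next lemma is the familiar dyadic estimate for a triangular sum; cf. [12].

**Lemma 5.** *If $J$ consists of $N$ consecutive indices and $B$ is any bounded matrix field, then*

$$\Big|\sum_{m,l\in J,\ m\le l}\int_\Omega B\nabla w_m\cdot\nabla v_l\Big|\le C\|B\|_\infty\,\lambda_J^{1/2}\log(2N)\,[w]_J\langle v\rangle_J.$$

*Proof.* By (8), the sum over a rectangle $J'\times J''\subset J\times J$ is at most $C\|B\|_\infty\lambda_J^{1/2}[w]_{J'}\langle v\rangle_{J''}$ in absolute value. Bisect $J$ repeatedly. Each pair $m<l$ lies in exactly one rectangle formed by the left and right halves of an interval of this subdivision. Rectangles of one generation have disjoint rows and disjoint columns, so the Cauchy–Schwarz inequality bounds their total by $C\|B\|_\infty\lambda_J^{1/2}[w]_J\langle v\rangle_J$. There are at most $\log_2(2N)$ generations, and the diagonal is treated as one more. ∎

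The spaces $W_l$ depend on the coefficient, so bounds for $T$ do not transfer between coefficients by spectral equivalence. The following lemma takes the place of that argument. Its proof is modelled on Nazarov's estimate for orthogonal polynomials, given in [7], and on Feischl's use of Schatten norms for $LU$ factors [10]. The Cayley transform is used as in Eyre and Milton [9].

**Lemma 6.** *Let $\sigma^{-1}A^0\le A\le\sigma A^0$, where $\sigma\ge1$. Suppose that the AFAC operator $T^0$ for $A^0$, on the same regions, satisfies $\lambda_{\max}(T^0)\le\lambda^0$. Then*

$$\lambda_{\max}(T)\le C_1k^{1-c_2/\sigma}\qquad\text{and}\qquad\lambda_{\max}(T)\le C_1k^{C_2(\sigma-1)}.\tag{10}$$

*Here $c_2,C_2>0$ depend only on $\lambda^0$, and $C_1$ depends only on $\lambda^0$ and an upper bound for $\sigma$.*

*Proof.* We may assume $\sigma>1$. Give $V^h$ the inner product $a^0$, and complexify it. A list $X=[x_1,\dots,x_k]$ of its elements is a linear map from $\mathbb C^k$ to $V^h$. Let $\|X\|_{S_p}$ be the $\ell^p$ norm of its singular values.

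We use two classical facts [11]. First, the Riesz–Thorin theorem holds for these norms. Second, for $2\le p<\infty$, taking the strictly upper triangular part of a matrix increases its $S_p$ norm by a factor of at most $Cp$, with $C$ absolute. By inserting zero rows and columns, the second fact extends to block matrices.

Let $S_l$ be the $a^0$-orthogonal projection onto $V_l^c$, and define

$$\mathcal RX=[(I-2S_1)x_1,\dots,(I-2S_k)x_k].$$

Each $I-2S_l$ is an isometry, so $\mathcal R$ has norm one on $S_2$.

To bound $\mathcal R$ on $S_p$, let $\Pi_m$ and $\Pi_m'$ be the $a^0$-orthogonal projections onto the spaces $W_m^0$ and $Y_m^0$ that belong to $A^0$. Since $\Pi_m-\Pi_m'=S_{m+1}-S_m$,

$$S_l=\sum_{m<l}(\Pi_m-\Pi_m').$$

The map $Zx=(\Pi_mx)_{m=1}^k$ satisfies $Z^*Z=T^0$. The list with entries $\sum_{m<l}\Pi_mx_l$ is $Z^*$ times the strictly upper block triangular part of $ZX$. Its $S_p$ norm is therefore at most $Cp\lambda^0\|X\|_{S_p}$. By (2), the same argument applies to the $\Pi_m'$. Hence

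$$\|\mathcal R\|_{S_p\to S_p}\le C_0p,\qquad2\le p<\infty,$$

where $C_0\ge1$ depends only on $\lambda^0$.

Now write $a(u,v)=a^0(\mathcal Au,v)$ and put $\mu=(I-\mathcal A)(I+\mathcal A)^{-1}$. Then $\|\mu\|\le b\equiv(\sigma-1)/(\sigma+1)$. Take $w_l\in W_l$ with $\|w_l\|_{a^0}\le1$, and set $x_l=\frac12(I+\mathcal A)w_l$. Then

$$w_l=(I+\mu)x_l,\qquad S_l(I-\mu)x_l=S_l\mathcal Aw_l=0.$$

It follows that

$$x_l+(I-2S_l)\mu x_l=(I-S_l)w_l\in W_l^0.$$

Write this as $X+\mathcal R(\mu X)=X^0$. By Lemma 1, $X^0$ has operator norm at most $\sqrt{\lambda^0}$, and its rank is at most $k$. If $b\|\mathcal R\|_{S_p\to S_p}\le r<1$, we therefore obtain

$$\|X\|_{S_p}\le(1-r)^{-1}\sqrt{\lambda^0}\,k^{1/p}.$$

The operator norm of $[w_1,\dots,w_k]=(I+\mu)X$ is at most twice this. Returning to the norm $\|\cdot\|_a$ and using Lemma 1, we get

$$\lambda_{\max}(T)\le4\sigma^2\lambda^0(1-r)^{-2}k^{2/p}.$$

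For the first bound in (10), let $\vartheta=1/(\sigma\log(4C_0))$ and $2/p=1-\vartheta/2$. Interpolation between $S_2$ and $S_4$ gives $\|\mathcal R\|_{S_p\to S_p}\le(4C_0)^\vartheta=e^{1/\sigma}$. Since $b\le e^{-2/\sigma}$, we may take $r=e^{-1/\sigma}$.

For the second bound, take $2/p=4C_0b$ and $r=1/2$ if $4C_0b\le1$. Otherwise use $\lambda_{\max}(T)\le k\le k^{4C_0b}$. ∎

## 4. The main optimality result and a bound for measurable coefficients

Let $\bar A_l$ be the field that equals the mean of $A$ on each element of $\Upsilon^l$.

**Assumption 1.** *There is a constant $M$ such that $\|A-\bar A_l\|_\infty\le M/\log(l+1)$ for $1\le l\le k$.*

This holds, with $M$ independent of $k$, if

$$|A(x)-A(y)|\le\frac{\text{const}}{\log\log(1/|x-y|)}$$

whenever $x$ and $y$ lie in the interior of the same element of $\Upsilon^1$ and $0<|x-y|\le1/20$.

**Theorem 2.** *Under Assumption 1, there is a constant $C(\Lambda,M)$ such that, for all $k$ and all refinement regions,*

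$$\frac1{1-\rho}\le C(\Lambda,M)\qquad\text{and}\qquad\kappa(T)\le C(\Lambda,M).$$

**Theorem 3.** *For every measurable coefficient of contrast $\Lambda$, all $k$ and all refinement regions,*

$$K\le C(\Lambda)\,k^{1-c/\sqrt\Lambda},$$

*where $c>0$ does not depend on $\Lambda$. The same bound holds for $\lambda_{\max}(T)$ and $1/\lambda_{\min}(T)$.*

Let us compare Theorem 2 with the earlier theory. By Lemma 1, a lower bound for $T$ is the same as a stable decomposition into the spaces $W_l$. This is Lemma 6 of [5], where the constant depends on the Lipschitz constants of the layers between the regions. In Theorem 2 the regions may have touching boundaries, thin layers, and any number of holes and components. The proof uses no extension theorem and no regularity estimate on them.

The idea is to freeze the coefficient on blocks of levels whose lengths grow doubly exponentially. Assumption 1 exactly offsets the losses in Lemmas 5 and 6 on each block.

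*Proof of Theorem 2.* Put $L_0=1$ and $L_j=2^{2^j}$ for $j\ge1$. Consider the nonempty blocks

$$J_j=\{l:L_j<l\le\min(L_{j+1},k)\}.$$

Let $B_j=A-\bar A_{L_j}$. By Assumption 1, $\|B_j\|_\infty\le2M2^{-j}$.

We first bound $\lambda_{J_j}$. Consider the hierarchy that starts with $\Upsilon^{L_j}$ on all of $\Omega$ and continues with the regions $\Omega_l$, $l\in J_j$. It has at most $L_{j+1}$ levels, and its spaces $W_l$, $l\in J_j$, are the original ones. The coefficient $A^0=\bar A_{L_j}$ is constant on its coarsest elements, so Lemma 4 allows $\lambda^0=C\Lambda^2$. Since $A\ge I$ and $A^0\ge I$, Lemma 6 applies with $\sigma=1+2M2^{-j}$. Its second bound gives

$$\lambda_{J_j}\le C_1L_{j+1}^{\,2C_2M2^{-j}}=C_12^{4C_2M}.$$

We now verify (9), allowing constants to depend on $\Lambda$ and $M$. For $m\in J_j$ and $l\ge m$, write

$$a(w_m,v_l)=\int_\Omega\bar A_{L_j}\nabla w_m\cdot\nabla v_l+\int_\Omega B_j\nabla w_m\cdot\nabla v_l.$$

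The field $\bar A_{L_j}$ is constant on the elements of $\Upsilon^m$. By (7), the first terms add up to at most $C[w]\langle v\rangle$.

By Lemma 5, the second terms with $m,l\in J_j$ add up to at most

$$C2^{-j}\log(2L_{j+1})\,[w]_{J_j}\langle v\rangle_{J_j}\le C[w]_{J_j}\langle v\rangle_{J_j}.$$

The pairs with $m\in J_j$ and $l>L_{j+1}$ form a rectangle. By (8), their contribution is at most $C2^{-j}[w]_{J_j}\langle v\rangle$.

Summing over $j$ gives (9) with $\Gamma\le C$. Lemma 4 bounds $K$, and Theorem 1 gives $\kappa(T)\le K^2$. ∎

*Proof of Theorem 3.* Take $A^0=\sqrt\Lambda\,I$ and $\sigma=\sqrt\Lambda$. Then $T^0$ is the AFAC operator of the Laplacian, so Lemma 4 provides a value of $\lambda^0$ independent of $\Lambda$. Lemma 6 gives $\lambda_{\max}(T)\le C(\Lambda)k^{1-c_2/\sqrt\Lambda}$. Lemma 5, with $B=A$ and $J=\{2,\dots,k\}$, and Lemma 4 then give

$$K\le C(\Lambda)\,k^{1-c_2/\sqrt\Lambda}\log^2(2k).$$

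Take $c=c_2/2$ to absorb the logarithm, and use (4). ∎

## 5. The failure of optimality for rough coefficients

In this section $\Omega=(-5,7)\times(-6,6)$, a square with center $x^*=(1,0)$. The triangulation $\Upsilon^l$ consists of squares of side $h_l=4^{-l}$, cut by parallel diagonals. By the remark at the end of Section 2, the examples can equally be read as examples with refinement ratio two. For $\Lambda>1$, put

$$\gamma(\Lambda)=\frac4\pi\arctan\frac{2\sqrt\Lambda}{1+\Lambda}.$$

Then $\gamma(\Lambda)<1$ and $\gamma(\Lambda)\le8/(\pi\sqrt\Lambda)$. Also $\gamma(\Lambda)<1/2$ for $\Lambda\ge22$.

**Theorem 4.** *Let $\Lambda>1$ and $0<\beta<1-\gamma(\Lambda)$. There are a diagonal coefficient $A$ of contrast $\Lambda$, an infinite sequence of refinement regions, and a constant $c>0$, such that the methods based on the first $k$ regions satisfy*

$$\min\{K,\kappa(T)\}\ge\lambda_{\max}(T)\ge ck^\beta,\qquad\forall k.$$

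*If $\beta<1-2\gamma(\Lambda)$, all the regions can be taken to be squares centered at $x^*$. Both statements also hold with a scalar coefficient of contrast $\Lambda^2$.*

**Theorem 5.** *Let $0<s<1/2$. There are smooth scalar coefficients $A^{(k)}$, converging uniformly to $1$ and satisfying*

$$|A^{(k)}(x)-A^{(k)}(y)|\le C\big(\log\log(1/|x-y|)\big)^{-s},\qquad0<|x-y|\le1/20,$$

*and hierarchies with $k$ levels, for which $K$ and $\kappa(T)$ tend to infinity with $k$.*

The mechanism is as follows. A mesh sees only the arithmetic mean of an oscillation that it does not resolve, a fact exploited by Babuška and Osborn [1]. Once the oscillation is resolved, the effective conductivity drops. We use this to make level $l$ see a wedge of high conductivity whose tip touches the boundary of the refinement region. Tip and boundary advance together, by roughly $1/k$ per level when $l$ is comparable to $k$. At the tip there is an interface singularity $r^\alpha$ of the kind studied by Kellogg [14], so each level contributes roughly $k^{-2\alpha}$ to $T$. When $\alpha<1/2$, the sum of these contributions is unbounded.

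**The regions.** Fix $0<\epsilon<1$, $\pi/2\le\varphi<\pi$ and $\nu\in\{0,1\}$. Constants may now depend on these parameters. In polar coordinates $(r,\theta)$ about the origin, let

$$D=\{|x_1|<2,\ |x_2|<1,\ r>0,\ |\theta|<\varphi\},\qquad G=\{r>0,\ |\theta|<\varphi/2\}.$$

Define

$$t_l=\frac1{\log(l+2)},\qquad H_l(x)=x^*+(1+t_l)(x-x^*),\qquad r_l=\tfrac14(t_l-t_{l+1})\sin\varphi.$$

The sequence $r_l$ decreases, and it is comparable to $\sin\varphi/(l\log^2l)$ for $l\ge2$. The sets $D_l=H_l(D)\subset\Omega$ and $G_l=H_l(G)$ decrease with $l$, and they have the common vertex $(-t_l,0)$. Since $D$ is star-shaped with respect to the disk of radius $\sin\varphi$ about $x^*$, we have $\operatorname{dist}(D_{l+1},\partial D_l)\ge4r_l$.

Let $l_0\ge2$ be an integer, to be fixed later, such that

$$\Sigma\equiv\sum_{m>l_0}r_m^{-4}h_m^{1/4}\le1.$$

In particular, $h_l\le r_l$ for $l>l_0$. Put $\Omega_l=\Omega$ for $l\le l_0$. For $l>l_0$, let $\Omega_l$ be the interior of the union of the closed squares of level $l-1$ that meet $D_l$. These regions are nested, and they are squares centered at $x^*$ when $\varphi=\pi/2$. Every point of $\Omega_{l+1}$ is within $\sqrt2h_l$ of $D_{l+1}$, and $1+t_l<2$. Hence

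$$D_l\subset\Omega_l,\qquad H_l^{-1}(\Omega_{l+1})\subset D\cap\{r>r_l\},\qquad l>l_0.\tag{11}$$

**The coefficient.** Let $\Theta_m$ be the continuous function of period $h_{m-1}=4h_m$ that vanishes at $0$ and has slope $\epsilon$ on $(-h_m,h_m)$ and slope $-\epsilon$ on $(h_m,3h_m)$. Then $|\Theta_m|\le h_m$.

For $m>l_0$, let $Z_m$ be the union of the closed squares of level $m-1$ contained in the strip $G_{m-1}\setminus\overline G_m$. Define

$$A=\operatorname{diag}(b_1b_2^\nu,\ b_1^\nu b_2)\quad\text{on }Z_m,\qquad b_i=1+\Theta_m'(x_i).$$

Put $A=I$ on the rest of $G_{l_0}$, and $A=(1-\epsilon^2)I$ outside $G_{l_0}$. This coefficient has contrast $((1+\epsilon)/(1-\epsilon))^{1+\nu}$, and it is scalar when $\nu=1$.

On each square of $Z_m$, the coefficient has mean $I$ and is invariant under reflection through the center. Its mean on each of the two triangles of the square is therefore $I$. Consequently,

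$$a(u,v)=\int_\Omega A_l\nabla u\cdot\nabla v,\qquad\forall u,v\in\tilde V_l,\quad l>l_0,\tag{12}$$

where $A_l=I$ on $G_l$ and $A_l=A$ elsewhere.

**The test functions.** Let $\chi=1$ on $G$ and $\chi=1-\epsilon^2$ elsewhere, and put $\chi_l=\chi\circ H_l^{-1}$. Define

$$\alpha=\frac2\varphi\arctan\sqrt{1-\epsilon^2}\in(0,1),$$

$$\phi(\theta)=\begin{cases}\cos(\alpha\theta)/\cos(\alpha\varphi/2),&|\theta|\le\varphi/2,\\ \sin(\alpha(\varphi-|\theta|))/\sin(\alpha\varphi/2),&\varphi/2\le|\theta|\le\varphi,\\ 0,&\text{otherwise}.\end{cases}$$

The choice of $\alpha$ makes $\chi\phi'$ continuous at $\theta=\pm\varphi/2$. Hence $r^{-\alpha}\phi(\theta)$ solves $\operatorname{div}(\chi\nabla u)=0$ in $D$.

Fix a smooth function $\eta$ with $\eta=1$ on $[0,1/2]$ and $\eta=0$ on $[1,\infty)$, and let $\psi=\eta(r)r^{-\alpha}\phi(\theta)$. For every $v\in H_0^1(D)$ that vanishes near the origin,

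$$\int\chi\nabla\psi\cdot\nabla v=\int gv,\qquad g=-\chi\,r^{-\alpha}\phi(\theta)\Big(\eta''+\frac{1-2\alpha}{r}\eta'\Big).$$

The function $g$ is bounded. Let $z\in H_0^1(D)$ satisfy $\int\chi\nabla z\cdot\nabla v=\int gv$ for all $v\in H_0^1(D)$. Since $\psi$ belongs to $L^2$ but not to $H^1$, we have $0<\|\psi-z\|_0<\infty$.

Given $\delta>0$, choose $\zeta\in C_0^\infty(D)$ with $|z-\zeta|_1\le\delta$, and set

$$y_l=\big((1-\eta(r/r_l))\psi-\zeta\big)\circ H_l^{-1}\in H_0^1(D_l).$$

The Dirichlet integral in the plane is invariant under dilation. Direct integration and (11) therefore give, for $l>l_0$,

$$|y_l|_1^2\le Cr_l^{-2\alpha},\qquad\Big|\int\chi_l\nabla y_l\cdot\nabla v\Big|\le\delta|v|_1,\quad\forall v\in H_0^1(\Omega_{l+1}).\tag{13}$$

Here and in the next lemma, $C$ may depend on $\zeta$, but not on $l$ or $l_0$. The lemma is a discrete form of the usual corrector construction of homogenization theory.

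**Lemma 7.** *For $l>l_0$, there is $y_l^h\in V_l$ with $\|y_l^h-y_l\|_0\le C\Sigma$, $|y_l^h|_1\le2|y_l|_1+C\Sigma$, and*

$$\Big|a(y_l^h,v)-\int\chi_l\nabla y_l\cdot\nabla v\Big|\le C\Sigma\,|v|_1,\qquad\forall v\in\tilde V_l.\tag{14}$$

*Proof.* Write $y=y_l$. For $l_0<m\le l$, let $U_m=D_l\cap(G_{m-1}\setminus\overline G_m)$. The function $y$ is smooth in $U_m$, and its derivatives up to order three are bounded there by $Cr_m^{-4}$. For $m=l$, this follows from the cutoff in the definition of $y$. For $m<l$, it holds because the distance from $(-t_l,0)$ to $U_m$ is at least $(t_m-t_l)\sin(\varphi/2)\ge2r_m$.

Choose $\xi_m\in C_0^\infty(U_m)$, with $0\le\xi_m\le1$, which vanishes within distance $h_m^{1/2}$ of $\partial U_m$ and equals one in $U_m$ beyond distance $2h_m^{1/2}$. We can arrange that $|D^j\xi_m|\le Ch_m^{-j/2}$ for $j\le2$. Since $h_m^{1/2}>\sqrt2h_{m-1}$, its support lies in $Z_m$.

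Put $F_{m,i}=\xi_m\partial_iy$. The boundary of $U_m$ consists of a bounded number of segments, so

$$|D^jF_{m,i}|\le Cr_m^{-4}h_m^{-j/2}\quad(j\le2),\qquad\|F_{m,i}-\partial_iy\|_{L^2(U_m)}\le Cr_m^{-4}h_m^{1/4}.\tag{15}$$

Let $I_l$ be nodal interpolation on $\Upsilon^l$, and define

$$y_l^h=I_l\Big(y-\sum_{m=l_0+1}^l\sum_{i=1}^2\Theta_m(x_i)F_{m,i}\Big).$$

The function being interpolated vanishes off $D_l$, so $y_l^h\in V_l$ by (11).

The function $y$ has Lipschitz constant at most $Cr_l^{-4}$, and its second derivatives obey the same bound off four segments. The triangles that meet these segments have total area $O(h_l)$. Hence $|y-I_ly|_1\le Cr_l^{-4}h_l^{1/2}$. Together with Friedrichs' inequality and $|\Theta_m|\le h_m$, this gives the $L^2$ estimate.

Since $m\le l$, the function $\Theta_m(x_i)$ is linear on each triangle of $\Upsilon^l$. By (15), the second derivatives of $\Theta_m(x_i)F_{m,i}$ on such a triangle are bounded by $Cr_m^{-4}h_m^{-1/2}$. Both the gradient of its interpolation error and the term $\Theta_m\nabla F_{m,i}$ are therefore bounded by $Cr_m^{-4}h_m^{1/2}$. Writing $O(\Sigma)$ for terms of $L^2$ norm at most $C\Sigma$, we obtain

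$$\partial_iy_l^h=\partial_iy-\sum_m\Theta_m'(x_i)F_{m,i}+O(\Sigma).\tag{16}$$

The sets $U_m$ are disjoint, so the bound on $|y_l^h|_1$ follows.

It remains to compute the flux. Outside the sets $U_m$, we have $A_l\nabla y=\chi_l\nabla y$ almost everywhere. In $U_m$ we use (15) to exchange $\partial_iy$ and $F_{m,i}$, and we note that $(1+\Theta_m')(1-\Theta_m')=1-\epsilon^2$. Thus (16) gives

$$A_l\nabla y_l^h=\chi_l\nabla y+\nu(1-\epsilon^2)\sum_m\big(\Theta_m'(x_2)F_{m,1},\ \Theta_m'(x_1)F_{m,2}\big)+O(\Sigma).$$

By (15), the last sum equals $(\partial_2\Psi,-\partial_1\Psi)+O(\Sigma)$, where

$$\Psi=\sum_m\big(\Theta_m(x_2)F_{m,1}-\Theta_m(x_1)F_{m,2}\big)\in H_0^1(\Omega).$$

The field $(\partial_2\Psi,-\partial_1\Psi)$ is orthogonal to all gradients. Now (14) follows from (12). ∎

**Lemma 8.** *For suitable $\delta$, $\zeta$ and $l_0$, there is $c>0$ such that, for all large $k$,*

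$$\lambda_{\max}(T)\ge c\,k\,r_k^{2\alpha}.\tag{17}$$

*Proof.* Given $\delta$ and $\zeta$, choose $l_0$ so large that $C\Sigma\le\delta$ in Lemma 7. For $l_0<l<k$, let

$$\hat y_l=y_l^h-P_{l+1}^cy_l^h\in Y_l.$$

By (13) and (14), $|a(y_l^h,v)|\le2\delta|v|_1$ for $v\in V_{l+1}^c$. Hence $|P_{l+1}^cy_l^h|_1\le2\delta(1-\epsilon)^{-2}$. Friedrichs' inequality gives

$$\|\hat y_l-(\psi-z)\|_0\le C_\Omega(1-\epsilon)^{-2}\delta+\|y_l-(\psi-\zeta)\|_0,\tag{18}$$

where $C_\Omega$ depends only on $\Omega$. Fix $\delta$ so that the first term on the right is at most $\frac14\|\psi-z\|_0$. The second term tends to zero as $l\to\infty$, because $r_l\to0$ and $t_l\to0$.

For large $k$, all the functions $\hat y_l$ with $k/2\le l<k$ are thus within $\frac12\|\psi-z\|_0$ of $\psi-z$ in $L^2$. Summing over these $l$, we find

$$\Big\|\sum\hat y_l\Big\|_a\ge c\Big\|\sum\hat y_l\Big\|_0\ge ck,\qquad\sum\|\hat y_l\|_a^2\le\sum\|y_l^h\|_a^2\le Ckr_k^{-2\alpha}.$$

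Since $T$ is the sum of the projections onto the $Y_l$, Lemma 1 gives (17). ∎

*Proof of Theorem 4.* Take $\epsilon=(\Lambda-1)/(\Lambda+1)$. The contrast is then $\Lambda$ for $\nu=0$ and $\Lambda^2$ for $\nu=1$, and $2\alpha=\pi\gamma(\Lambda)/\varphi$. For large $k$, Lemma 8 gives

$$\lambda_{\max}(T)\ge ck^{1-2\alpha}(\log k)^{-4\alpha}.$$

For the first statement, choose $\varphi$ so close to $\pi$ that $1-2\alpha>\beta$. For squares, choose $\varphi=\pi/2$. By (4), both $K$ and $\kappa(T)$ are at least $\lambda_{\max}(T)$. Since $\lambda_{\max}(T)\ge1$, decreasing $c$ covers the remaining values of $k$. ∎

*Proof of Theorem 5.* For large $k$, take

$$\nu=1,\qquad\epsilon=(\log k)^{-s},\qquad\varphi=\pi-\epsilon^2/2,\qquad l_0=\lfloor k/4\rfloor.$$

We first check that (17) holds with $c$ independent of $k$. As $k\to\infty$, we have $\alpha\to1/2$ and $\chi\to1$ uniformly, and the domains $D$ exhaust a slit rectangle $D_*$. The functions $\psi$ and $g$ converge in $L^2$ to limits $\psi_*$ and $g_*$, where $\psi_*=\sqrt2\,\eta(r)r^{-1/2}\cos(\theta/2)$. By Céa's lemma, $z$ converges in $H_0^1(D_*)$ to the solution $z_*$ of $-\Delta z_*=g_*$.

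Since $\psi_*\notin H^1$, the number $\|\psi-z\|_0$ stays bounded away from zero. One choice of $\delta$ and $\zeta$ therefore serves for all large $k$, and the constants in (13) and Lemma 7 stay bounded. Finally, $\Sigma\to0$, and the last term of (18) tends to zero uniformly for $l\ge k/2$. The proof of Lemma 8 thus applies with a uniform constant.

We have $\arctan\sqrt{1-\epsilon^2}\le(\pi-\epsilon^2)/4$, so $2\alpha\le1-\epsilon^2/(2\pi)$. Also $\sin\varphi\ge\epsilon^2/4$. Hence (17) gives

$$\lambda_{\max}(T)\ge\frac{c\,\epsilon^2k^{\epsilon^2/(2\pi)}}{\log^2k}\ge\frac{c}{\log^3k}\exp\Big(\frac{(\log k)^{1-2s}}{2\pi}\Big)\longrightarrow\infty.$$

It remains to smooth the coefficient, which satisfies $|A-1|\le3\epsilon$. Replacing it by $\bar A_k$ does not change $a$ on $V^h$. Extend $\bar A_k$ by $1$ and mollify it on the scale $h_k^2$ to obtain $A^{(k)}$. The element means change by $O(h_k)$, so each projection in (2) changes by $O(h_k)$ in norm. Thus $T$ changes by $O(kh_k)$, and its largest eigenvalue still tends to infinity.

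With $t=|x-y|$, we have

$$|A^{(k)}(x)-A^{(k)}(y)|\le\min\{6\epsilon,\ Ch_k^{-2}t\}.$$

If $t\ge h_k^4$, then $\log\log(1/t)\le C\log k$, and the first entry gives the required modulus. If $t<h_k^4$, the second entry is at most $Ct^{1/2}$. An application of (4) completes the proof. ∎

Finally, we compare exact and inexact solvers. For $l\ge2$, replace $P_l$ in Algorithm 1 by the damped Jacobi operator $T_l$, equal to $(n+1)^{-1}$ times the sum of the projections onto the nodal basis functions of $V_l$. Put $T_1=P_1$, and call the resulting error operator $E_J$. The argument of Griebel and Oswald [12] gives

$$(1-\|E_J\|_a)^{-1}\le C(\Lambda)\log^2(2k)\tag{19}$$

for all coefficients and regions.

To see this, use $d_l=T_le_{l-1}$ in (5), and put $\Delta_l^2=a(d_l,e_{l-1})$. Since $0\le T_l\le I$, we have $\sum\Delta_l^2\le\|u\|_a^2-\|E_Ju\|_a^2$. For $l\ge2$ and $v\in V_l$, the $L^2$ stability of the nodal basis gives

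$$h_l^{-1}\|d_l\|_0\le C\Delta_l,\qquad a(e_{l-1},v)\le C(\Lambda)\Delta_l\,h_l^{-1}\|v\|_0.$$

With $v_l$ as in Lemma 2,

$$\|u\|_a^2=a(d_1,u)+\sum_{l\ge2}a(e_{l-1},v_l)+\sum_{2\le m<l}a(d_m,v_l).$$

The last sum is estimated as in Lemma 5, with (8) applied to both factors, and (19) follows.

In the examples of Theorem 4, then, single Jacobi steps lose at most $\log^2k$, whereas exact solves lose a power of $k$. The loss can also be avoided while keeping exact solvers. By Lemma 4, Theorem 1 and spectral equivalence, the AFAC preconditioner built from the Laplacian gives a condition number at most $C\Lambda$ for every measurable coefficient and all regions.

Two questions remain open. Theorems 2 and 5 do not decide the moduli $(\log\log(1/t))^{-s}$ with $1/2\le s<1$. Theorems 3 and 4 determine the order of the gap between the worst growth exponent and $1$, but not the exponent itself.

## References

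1. I. Babuška and J. E. Osborn. *Can a finite element method perform arbitrarily badly?* Math. Comp., **69** (2000), 443–462.

2. F. Bornemann and H. Yserentant. *A basic norm equivalence for the theory of multilevel methods.* Numer. Math., **64** (1993), 455–476.

3. J. H. Bramble and J. E. Pasciak. *New estimates for multilevel algorithms including the V-cycle.* Math. Comp., **60** (1993), 447–471.

4. J. H. Bramble, J. E. Pasciak, J. Wang and J. Xu. *Convergence estimates for multigrid algorithms without regularity assumptions.* Math. Comp., **57** (1991), 23–45.

5. H. Cheng. *On the optimality of multilevel Schwarz methods with partial refinement.* Bull. Inst. Math. Acad. Sinica, **25**, no. 2 (1997).

6. H. Cheng. *On the optimality of some FAC and AFAC methods for elliptic finite element problems.* Taiwanese J. Math., **2** (1998), 405–426.

7. S. Denisov. *The growth of polynomials orthogonal on the unit circle with respect to a weight $w$ that satisfies $w,w^{-1}\in L^\infty(\mathbb T)$.* arXiv:1611.00267.

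8. M. Dryja and O. B. Widlund. *On the optimality of an additive iterative refinement method.* In Proceedings of the Fourth Copper Mountain Conference on Multigrid Methods, 161–170. SIAM, Philadelphia (1989).

9. D. J. Eyre and G. W. Milton. *A fast numerical scheme for computing the response of composites using grid refinement.* Eur. Phys. J. Appl. Phys., **6** (1999), 41–47.

10. M. Feischl. *Inf-sup stability implies quasi-orthogonality.* Math. Comp., **91** (2022); arXiv:2008.12198.

11. I. C. Gohberg and M. G. Kreĭn. *Theory and Applications of Volterra Operators in Hilbert Space.* Amer. Math. Soc., Providence (1970).

12. M. Griebel and P. Oswald. *On the abstract theory of additive and multiplicative Schwarz algorithms.* Numer. Math., **70** (1995), 163–180.

13. L. Hart and S. McCormick. *Asynchronous multilevel adaptive methods for solving partial differential equations on multiprocessors: basic ideas.* Parallel Comput., **12** (1989), 131–144.

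14. R. B. Kellogg. *On the Poisson equation with intersecting interfaces.* Applicable Anal., **4** (1974), 101–129.

15. B. Lee, S. F. McCormick, B. Philip and D. J. Quinlan. *Asynchronous fast adaptive composite-grid methods for elliptic problems: theoretical foundations.* SIAM J. Numer. Anal., **42** (2004), 130–152.

16. J. Mandel and S. McCormick. *Iterative solution of elliptic equations with refinement: the two-level case*, and *the model multi-level case.* In T. F. Chan et al., editors, Domain Decomposition Methods. SIAM, Philadelphia (1989).

17. S. McCormick and J. Thomas. *The fast adaptive composite grid (FAC) method for elliptic equations.* Math. Comp., **46** (1986), 439–456.

18. O. B. Widlund. *Optimal iterative refinement methods.* In T. F. Chan et al., editors, Domain Decomposition Methods. SIAM, Philadelphia (1989).

19. J. Xu. *Iterative methods by space decomposition and subspace correction.* SIAM Review, **34** (1992), 581–613.
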